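\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs,url}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\iA}{\boldsymbol{A}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\ts}{\mathrm{test}}
\newcommand{\ml}{\mathrm{mul}}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{$Q$-matrices under interval uncertainty:\\ universality and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A square matrix is a $Q$-matrix if its linear complementarity problem is solvable for every right-hand side. We ask when this holds for all realizations of an interval matrix. Many related properties have finite characterizations that place them in co-NP. Solvability itself behaves differently. The realizations that are not $Q$-matrices can form any bounded semialgebraic set, up to an affine isomorphism. Checking that there are none is polynomially equivalent to deciding $\forall\exists$ sentences over the reals that are linear in the existential variables. If no principal minor vanishes, then the possible sets of $Q$-realizations are precisely the closed semialgebraic subsets of the box, and one uncertain row produces all of them. The problem is hard for the universal theory of the reals even in this case, and also when all entries are known with the same fixed relative accuracy.
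\end{abstract}

\section{Introduction}

\paragraph{Linear complementarity problem.}
Given $A\in\R^{n\times n}$ and $q\in\R^n$, the linear complementarity problem (LCP) asks for a vector $z$ with
$$
z\geq0,\quad Az+q\geq0,\quad z^T(Az+q)=0,
$$
in short $0\leq z\perp Az+q\geq0$. If a solution exists for every $q$, then $A$ is a \emph{$Q$-matrix}. This is the basic existence class of the theory \cite{CotPan2009}. It admits finite tests \cite{DeLMor1999,NaiSto1998}, but simple descriptions are known only in special cases, such as $P_0$-matrices \cite{AgaCot1979}, small orders \cite{GhoKoz2022} or particular zero patterns \cite{PraGow2026}. It is also sensitive to the data. Kelly and Watson \cite{KelWat1979} discovered that the $Q$-matrices do not form an open set even among the \emph{principally nondegenerate} matrices, that is, those with nonzero principal minors.

\paragraph{Interval uncertainty.}
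An interval matrix $\iA=[\underline{A},\overline{A}]=[A^c-A^\Delta,A^c+A^\Delta]$ consists of all matrices lying entrywise between the two bounds. We call them its \emph{realizations}, and we call an entry \emph{uncertain} if its radius is positive. A property holds \emph{strongly} if all realizations have it.

Hlad\'{\i}k \cite{Hla2019} characterized the strong versions of $S$-, $Z$-, $R_0$- and $R$-matrices and of copositive, semimonotone, principally nondegenerate and column sufficient matrices. For $P$-matrices see \cite{BiaGar1984}. All these properties reduce to finitely many vertex matrices or linear systems formed from the bounds, and all belong to co-NP. This is the usual situation in interval linear algebra \cite{HorHla2016}.

\paragraph{Problem statement.}
The first thing one wants to know about an uncertain LCP is whether it has a solution. For this, the results of \cite{Hla2019} provide a necessary condition (the $S$-property) and sufficient conditions (the $R$-property, strict copositivity). We study the exact condition, the strong $Q$-property. Which subsets of an interval matrix can be occupied by $Q$-matrices, and how hard is it to decide that they occupy all of it?

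\paragraph{Results.}
We answer both questions.
\begin{enumerate}[(1)]
\item
Up to an affine isomorphism, the sets of non-$Q$ realizations of interval matrices are precisely the bounded semialgebraic sets (Theorem~\ref{thmUniv}). For instance, a rational interval matrix can fail at a single realization, which is irrational.
\item
Checking the strong $Q$-property is polynomially equivalent to deciding real sentences $\forall t\,\exists v\,\varphi(t,v)$ in which $v$ occurs linearly (Theorem~\ref{thmCompl}).
\item
For strongly principally nondegenerate interval matrices, the sets of $Q$-realizations are precisely the closed semialgebraic subsets of the box. One uncertain entry per coordinate suffices, and these entries can lie in one row (Theorem~\ref{thmNondeg}). This determines the full extent of the phenomenon of Kelly and Watson.
\item
The problem is $\forall\R$-hard for the matrices in (3), and also under the restriction $A^\Delta=\delta|A^c|$ for any fixed rational $\delta\in(0,1)$ (Corollary~\ref{corNondeg} and Theorem~\ref{thmRel}). The latter is the percentage model used in the examples of \cite{Hla2019}.
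\end{enumerate}
Here $\exists\R$ is the class of problems reducible to the existential theory of the reals, and $\forall\R$ consists of their complements \cite{SchCar2024}. A characterization of the kind obtained in \cite{Hla2019} would thus imply $\exists\R=\mathrm{NP}$.

\paragraph{Related work.}
Universality theorems of this type go back to Mn\"ev \cite{Mne1988}. Hardness for $\exists\R$ occurs in robust optimization with decision-dependent uncertainty \cite{PosKur2026}, and a single parameter shared by many coefficients makes linear programming NP-hard \cite{BovCar2026}. In those models, dependencies between the data are available from the start. In ours, the entries vary independently and $q$ is unrestricted, so every dependency has to be enforced by solvability alone.

We use two standard ideas. One is to write a piecewise affine computation as a triangular complementarity system; see, e.g., \cite{GriBer2015}. The other is to follow the paths of solutions generated by an artificial variable, as in Lemke's method \cite{Lem1965}. Our matrices are triangular apart from one row. If that row is nonnegative with a positive diagonal entry, then the $Q$-property just means that the diagonal is positive \cite[Thm.~3.2]{PraGow2026}. Allowing both signs in it leads to all the results above.

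\paragraph{Notation.}
We write $\xi^+=\max(\xi,0)$, entrywise for vectors. The all-ones vector is $e$, and $D_y$ is the diagonal matrix with diagonal $y$. By $\|\cdot\|$ we mean the maximum norm and the induced matrix norm. A set is \emph{semialgebraic} if it is described by a finite Boolean combination of polynomial inequalities. In complexity statements, the data are rational and reductions are polynomial-time many-one reductions.

\section{Switches and circuits}\label{secSwitch}

A \emph{circuit} is a finite sequence of \emph{gates}. The value of a gate is the positive part of an affine combination of the inputs and the preceding gates. The coefficients are its \emph{weights}, and the constant term is its \emph{bias}. An output is an affine combination of inputs and gates. When a circuit is given by formulas, only the positive parts are gates, and intermediate affine expressions are substituted. We read $|\xi|$ as $\xi^++(-\xi)^+$ and $\min(\xi,\xi')$ as $\xi-(\xi-\xi')^+$.

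Consider a circuit with inputs $\lambda\in\R$, $a\in\R^m$ and output $f$. After appending the gates $(f+\lambda)^+$ and $(-f-\lambda)^+$ if necessary, it has the form
\begin{align}\label{eqCirc}
g=(d\lambda+Ba+Wg+b)^+,\qquad f(\lambda,a)=c^Tg-\lambda+\gamma,
\end{align}
with $W$ strictly lower triangular. We add the conditions
\begin{align}
\label{eqSwitch}
&0\leq a\perp h-a\geq0,\quad\text{where } h=\lambda\kappa+\beta+Na,\\
\label{eqClose}
&0\leq\lambda\perp-f(\lambda,a)\geq0.
\end{align}
Here $\kappa,\beta\in\R^m$ and $N$ is strictly lower triangular. Together, \eqref{eqCirc}--\eqref{eqClose} form the LCP in the variable $z=(\lambda,a,g)$ with
\begin{align}\label{eqMat}
A=\begin{pmatrix}1&0&-c^T\\ \kappa&N-I&0\\ -d&-B&I-W\end{pmatrix},\qquad
q=\begin{pmatrix}-\gamma\\ \beta\\ -b\end{pmatrix}.
\end{align}
The main obstacle is visible here. We can design the weights, but the $Q$-property concerns all values of $\beta$, $b$ and $\gamma$. The particular values displayed in a construction will be called \emph{nominal}.

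Condition \eqref{eqSwitch} says that $h_i\geq0$ and $a_i\in\{0,h_i\}$. We therefore call the index $i$ a \emph{switch}, which is either off or on. For a \emph{state} $y\in\{0,1\}^m$ put
$$
h^y(\lambda):=(I-ND_y)^{-1}(\lambda\kappa+\beta),\qquad
f_y(\lambda):=f\big(\lambda,D_yh^y(\lambda)\big).
$$
We always arrange that $u^y:=(I-ND_y)^{-1}\kappa>0$ for every $y$. Then all entries of $h^y$ are increasing, and there is a least number $\lambda_y$ with $h^y(\lambda_y)\geq0$. The solutions $(\lambda,a)$ of \eqref{eqSwitch} form the $2^m$ rays
$$
a=D_yh^y(\lambda),\quad \lambda\geq\lambda_y.
$$
A switch $i$ is \emph{blocking} in the state $y$ if $h^y_i(\lambda_y)=0$. Every state has a blocking switch.

The function $f_y$ is continuous and has finitely many affine pieces. Its \emph{slope} $\sigma_y:=\lim_{\lambda\to\infty}f_y(\lambda)/\lambda$ is the output of \eqref{eqCirc} at $(1,D_yu^y)$ with $b=0$ and $\gamma=0$. In particular, it does not depend on $q$.

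\begin{lemma}\label{lmmRays}
Let $A,q$ be as in \eqref{eqMat}.
\begin{enumerate}[(1)]
\item
If for every state $y$ we have $\lambda_y>0$ and $f_y$ has no root in $[\lambda_y,\infty)$, then the LCP is unsolvable.
\item
If the LCP is unsolvable, then every $f_y$ has a constant sign $\sg(y)\in\{\pm1\}$ for large $\lambda$. Flipping a blocking switch of $y$ does not change this sign.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A solution would lie on one of the rays. It would have $\lambda>0$, and so $f=0$ by \eqref{eqClose}.

(2) The function $f_y$ has no root in $[\lambda_y^+,\infty)$, so it has a constant sign $\sg(y)$ there. If $\sg(y)=-1$, then $\lambda_y>0$, since otherwise $\lambda=0$ yields a solution.

Let $y'$ arise from $y$ by flipping a blocking switch. The vector $h=h^y(\lambda_y)$ satisfies $D_yh=D_{y'}h$, whence $h^{y'}(\lambda_y)=h$. Thus $\lambda_{y'}=\lambda_y$ and $f_{y'}(\lambda_y)=f_y(\lambda_y)$. If $\sg(y)\neq\sg(y')$, then one of the signs is $-1$. Hence $\lambda_y>0$, and the common value has both signs, which is impossible.
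\end{proof}

\section{Particular classes of interval matrices}

\subsection{General interval matrices}

We first make the $Q$-property express an equation and a strict inequality at the same time. Let $U,V\colon\{0,1\}^m\to[0,1]$ be the outputs of one circuit, and let $U'\colon\{0,1\}^m\to[0,1]$ be the output of another. Homogenize both circuits by adding an input $s$ and multiplying all constant terms by $s$. The new outputs satisfy $\hat U(s,sy)=sU(y)$ for $s>0$, and likewise for $\hat V$ and $\hat U'$.

Take $m+2$ switches, indexed by $*,0,1,\dots,m$, with $N=0$ and $\kappa=e$. A state is a triple $(y_*,y_0,y)$ with $y\in\{0,1\}^m$. Its parity is $\pi:=(y_0+y_1+\dots+y_m)\bmod 2$. Let $A$ be the matrix \eqref{eqMat} of the circuit
\begin{align*}
P&=\big|\cdots\big||\lambda-a_0|-a_1\big|\cdots-a_m\big|,\\
\rho&=(1-P)^+,\qquad r=(2a_*-\lambda+1-P)^+,\\
s&=\lambda+\rho,\qquad x_i=2a_i-(2a_i-s)^+\quad(i=1,\dots,m),\\
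f&=4r-2a_*+\hat U(s,x)-\hat U'(\lambda,a_1,\dots,a_m)+\big(\rho-\hat V(s,x)\big)^+-\varepsilon.
\end{align*}
Each of the two given circuits is used once. The constant $\varepsilon$ affects only $q$.

Nominally, let $\beta_*=-1$ and $\beta_0=\dots=\beta_m=0$. Then all rays start at $\lambda=1$, and on them $a_*=(\lambda-1)y_*$ and $a_i=\lambda y_i$. We obtain in turn $P=\lambda(1-\pi)$, $\rho=\pi$, $r=\pi a_*$ and $x=sy$. Therefore
\begin{align}\label{eqNom}
f=2(2\pi-1)a_*+\lambda\big(U(y)-U'(y)\big)+\pi U(y)+\big(\pi-(\lambda+\pi)V(y)\big)^+-\varepsilon.
\end{align}

\begin{proposition}\label{propUV}
$A$ is not a $Q$-matrix if and only if every $y\in\{0,1\}^m$ satisfies
\begin{align}\label{eqUV}
U(y)=U'(y)\quad\text{and}\quad\big(U(y)>0\ \text{ or }\ V(y)=0\big).
\end{align}
\end{proposition}

\begin{proof}
``If.'' Take the nominal $q$, with $\varepsilon\in(0,1)$ smaller than all positive values of $U$. By \eqref{eqNom}, we have $f<0$ on the rays with $\pi=0$ and $f>0$ on those with $\pi=1$. Lemma~\ref{lmmRays}(1) applies.

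``Only if.'' Let the LCP be unsolvable for some $q$. Slopes do not depend on $q$, so by \eqref{eqNom} they are
$$
2(2\pi-1)y_*+U(y)-U'(y).
$$
Hence the states with $y_*=1$ have the sign $2\pi-1$. Flipping any of the switches $0,\dots,m$ changes this sign. By Lemma~\ref{lmmRays}(2), the blocking switch must be $*$, and so the states with $y_*=0$ have the sign $2\pi-1$ as well.

Fix $y$ and put $y_*=0$. The two choices of $y_0$ give functions $f^0$ and $f^1$, indexed by the parity, with
\begin{align}\label{eqGap}
f^0(\lambda)<0<f^1(\lambda)\quad\text{for large }\lambda.
\end{align}
Both have the slope $U(y)-U'(y)$, which must therefore vanish.

Suppose that $U(y)=0$ and $V(y)>0$. We evaluate the circuit in the two states for large $\lambda$, with the biases given by $q$. By induction, every gate differs from its nominal value by a bounded amount. Thus $\rho$ is bounded. The gates $r$ and $(\rho-\hat V)^+$ vanish, because their arguments tend to $-\infty$. The terms $a_*$ and $\hat U'$ do not depend on $y_0$.

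It remains to consider $\hat U$. We have $x_i=y_i(s-b_i)$, where $b_i$ is the bias of the gate in the definition of $x_i$. So the subcircuit for $\hat U$ computes the same piecewise affine function of $s$ in both states. The slope of this function at infinity is $U(y)=0$, so it is constant for large $s$. All terms of $f$ thus agree in the two states, and so do the two gates appended in \eqref{eqCirc}. Hence $f^0(\lambda)=f^1(\lambda)$ for large $\lambda$, contrary to \eqref{eqGap}.
\end{proof}

A \emph{biaffine formula} $\varphi(t,v)$ is a Boolean combination of inequalities $p(t,v)\geq0$, where each $p$ is affine in $t\in\R^k$ for fixed $v$, and affine in $v$ for fixed $t$. We are interested in the condition $\exists v\,\varphi(t,v)$. Nothing is gained by allowing the coefficients to be arbitrary polynomials in $t$, written as arithmetic expressions. Indeed, the rules $(F+G)v=Fv+Gv$ and $(FG)v=F(Gv)$ reduce such a formula to a biaffine one in polynomial time, with new existential variables for the constant $1$ and the intermediate products. In particular, every semialgebraic set has the form $\{t:\exists v\,\varphi(t,v)\}$.

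A \emph{parameter gate} is a gate of the form $(t_jg)^+$, where $g$ is a preceding gate.

\begin{lemma}\label{lmmFormula}
For every biaffine formula $\varphi$ there is a circuit with inputs in $\{0,1\}$ and outputs $U_0,V_0$, in which $t$ occurs only in parameter gates, with the following property. For each $t\in[0,1]^k$ the outputs are nonnegative, and $\exists v\,\varphi(t,v)$ holds if and only if $U_0=0<V_0$ for some input. For rational $\varphi$, the construction takes polynomial time.
\end{lemma}

\begin{proof}
Let $\varphi$ be a Boolean formula $\Phi$ applied to the inequalities $\alpha_i(t)^Tv+\alpha_{i0}(t)\geq0$. Input bits $y_i$ guess their truth values. By scaling, the guess is attained by some $v$ if and only if the system
$$
(2y_i-1)\big(\alpha_i(t)^Tv+\alpha_{i0}(t)v_0\big)\geq1-y_i\ \ \forall i,\qquad v_0\geq1
$$
is feasible. Write it in the standard form $Mx=\mu$, $x\geq0$. The entries of $M$ and $\mu$ are polynomials of degree at most two in $(t,y)$.

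Further input bits $y'$ select columns of $M$. With $D=D_{y'}$, put
$$
G:=DM^TMD+I-D,\qquad \hat x:=\adj(G)DM^T\mu.
$$
We have $\det G\geq0$, with strict inequality exactly when the selected columns are independent. In that case $\hat x/\det G$ is the least squares solution supported on them. A feasible system has a basic feasible solution, so the outputs
$$
U_0:=1-\Phi(y)+\sum_j(-\hat x_j)^++\sum_i\big|(M\hat x-\det(G)\mu)_i\big|,\qquad V_0:=\det G
$$
have the required property.

It remains to compute them. The formula $\Phi$ is evaluated by minima and the map $\xi\mapsto1-\xi$. A number $\xi$ that is already computed can be multiplied by a parameter or by a bit:
\begin{align*}
t_j\xi&=\big(t_j\xi^+\big)^+-\big(t_j(-\xi)^+\big)^+,\\
y_i\xi&=\big(\xi-L(1-y_i)\big)^+-\big(-\xi-L(1-y_i)\big)^+,\quad\text{provided }|\xi|\leq L.
\end{align*}
Hence it can be multiplied by any entry of $M$, $\mu$, $D$ or $G$. No other products are needed, due to the Faddeev--LeVerrier recursion. For $G$ of order $n$, it reads
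$$
X_1=I,\qquad c_j=-\tfrac1j\tr(GX_j),\qquad X_{j+1}=GX_j+c_jI,
$$
and gives $\det G=(-1)^nc_n$ and $\adj G=(-1)^{n-1}X_n$. There are polynomially many steps. Only linear combinations can increase the magnitude of the numbers, each at most by the sum of the absolute values of its coefficients. So a valid bound $L$ of polynomial bit length can be computed.
\end{proof}

The circuit uses each parameter many times, whereas the entries of an interval matrix are independent. In the next proof, any disagreement between the copies produces a $Q$-matrix.

\begin{theorem}\label{thmUniv}
Let $\varphi$ be a biaffine formula and $T=\{t\in[0,1]^k:\neg\exists v\,\varphi(t,v)\}$. There are an interval matrix $\iA$ and an injective affine map $\iota\colon[0,1]^k\to\iA$ such that
$$
\{A\in\iA: A\text{ is not a $Q$-matrix}\}=\iota(T).
$$
For rational $\varphi$, they are rational and computable in polynomial time.

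Consequently, a set is affinely isomorphic to the set of non-$Q$ realizations of an interval matrix if and only if it is bounded and semialgebraic.
\end{theorem}

\begin{proof}
Take the circuit of Lemma~\ref{lmmFormula}. By adding unused gates, we may assume that every $t_j$ occurs in it. Index the parameter gates by $\nu$, and write $\nu\sim\nu'$ if they carry the same parameter. Give each of them its own weight $\tau_\nu\in[0,1]$.

Add an input bit $\omega$ and input bits $\omega_\nu$. If the gate $\nu$ reads $(\tau_\nu\xi^+)^+$, replace it by
$$
g_\nu=(\tau_\nu g'_\nu)^+,\quad\text{where }g'_\nu=\big((\xi-L\omega)^++\omega\big)^+.
$$
For $\omega=0$ nothing changes, and for $\omega=1$ we get $g_\nu=\tau_\nu$. The estimate in Lemma~\ref{lmmFormula} provides a bound $L$ that is valid for both values of $\omega$ and for all $\tau$. Using multiplication by bits, compute
$$
(1-\omega)U_0+\omega\sum_\nu\omega_\nu g_\nu
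\qquad\text{and}\qquad
(1-\omega)V_0+\omega\sum_{\nu\sim\nu'}|g_\nu-g_{\nu'}|.
$$
Let $U$ and $V$ be these two numbers truncated by $\xi\mapsto\min(\xi^+,1)$. Let $U'$ be the output $U$ of a second copy of the circuit, with weights $\tau'_\nu\in[0,1]$.

In the matrix of Proposition~\ref{propUV}, each $\tau_\nu$ and each $\tau'_\nu$ appears in exactly one entry, which equals its negative. All other entries are constant. These matrices thus form an interval matrix $\iA$.

Consider \eqref{eqUV} for $\omega=1$. If $(\omega_\nu)$ is a unit vector, it yields $\tau_\nu=\tau'_\nu$. If $(\omega_\nu)$ is zero, then $U=0$, so $V=0$ and $\tau_\nu=\tau_{\nu'}$ whenever $\nu\sim\nu'$. Conversely, these equalities imply \eqref{eqUV} for all inputs with $\omega=1$. They say that all copies of the $j$th parameter have a common value $t_j$. Denote this realization by $\iota(t)$. By Lemma~\ref{lmmFormula}, it satisfies \eqref{eqUV} for all inputs with $\omega=0$ if and only if $t\in T$.

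For the last statement, scale a given bounded semialgebraic set into $[0,1]^k$ and let $\exists v\,\varphi$ describe its complement. In the other direction, the non-$Q$ realizations form a bounded set, which is semialgebraic by the Tarski--Seidenberg theorem.
\end{proof}

\begin{theorem}\label{thmCompl}
The following problems reduce to each other in polynomial time:
\begin{enumerate}[(1)]
\item deciding whether an interval matrix is strongly a $Q$-matrix;
\item deciding a sentence $\forall t\in\R^k\ \exists v\in\R^\ell\ \varphi(t,v)$, where $\varphi$ is a Boolean combination of inequalities that are polynomial in $t$ and affine in $v$.
\end{enumerate}
\end{theorem}

\begin{proof}
The strong $Q$-property states that for all $A,q$ there is $z$ such that either $A\notin\iA$, or for each $i$ the numbers $z_i$ and $(Az+q)_i$ are nonnegative and one of them is zero. This is a sentence of type (2).

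Conversely, we may assume that $\varphi$ is biaffine. Every $t\in\R^k$ equals $(t'-t'')/t_0$ for some $t',t''\in[0,1]^k$ and $t_0\in(0,1]$. Substitute this expression, multiply all inequalities by $t_0$, and add the disjunct $t_0\leq0$. The new formula is biaffine. Its set $T\subseteq[0,1]^{2k+1}$ from Theorem~\ref{thmUniv} is empty if and only if the sentence is true.
\end{proof}

Problem (2) includes the universal theory of the reals. It also includes Boolean $\forall\exists$ sentences, with signs as truth values. So the strong $Q$-property is hard for both $\forall\R$ and $\Pi_2^p$, and it lies outside the polynomial hierarchy unless $\exists\R$ lies inside. It belongs to PSPACE by \cite{Ren1992}, and to the counting hierarchy according to the recent preprint \cite{Ope2026}.

Recall that $A$ is a \emph{$Q_0$-matrix} if the LCP is solvable whenever $z\geq0$, $Az+q\geq0$ is feasible.

\begin{corollary}
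The problems of Theorem~\ref{thmCompl} are also polynomially equivalent to
\begin{enumerate}[(1)]
\item deciding whether $\iA$ is strongly a $Q_0$-matrix;
\item deciding whether the LCP is solvable for all $A\in\iA$ and all $q$ in a given interval vector.
\end{enumerate}
\end{corollary}

\begin{proof}
Both problems are expressed by sentences as in Theorem~\ref{thmCompl}; in (1), the feasible point is a universal variable. Hardness of (2) follows by taking the interval vector $[-e,e]$.

A matrix is a $Q$-matrix if and only if it is both a $Q_0$-matrix and an $S$-matrix \cite{CotPan2009}. By \cite[Prop.~1]{Hla2019}, the strong $S$-property is equivalent to feasibility of $\underline{A}x>0$, $x>0$, which is checked in polynomial time. If it holds, then the strong $Q$- and $Q_0$-properties of $\iA$ coincide. Otherwise, we output $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, which is not a $Q_0$-matrix.
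\end{proof}

\subsection{Principally nondegenerate interval matrices}\label{secNondeg}

The previous construction relies on rays of zero slope, and so on vanishing principal minors. It also needs many entries for one parameter. We now remove both features. All slopes will be nonzero, and the information will be carried by the choice of the blocking switch.

The finiteness theorem \cite[Thm.~2.7.2]{BocCos1998} states that every closed semialgebraic set can be written as a finite union
\begin{align}\label{eqClosed}
\mathcal{S}=\bigcup_i\{t\in\R^k: p_{i1}(t)\geq0,\dots,p_{in_i}(t)\geq0\}
\end{align}
for some polynomials $p_{il}$. We linearize this description.

\begin{lemma}\label{lmmPencil}
Given \eqref{eqClosed}, there are matrices $C_0,\dots,C_k$ with $C_je=0$ such that, for $t\geq0$ and $C(t):=C_0+\sum_{j=1}^kt_jC_j$, the following are equivalent:
\begin{enumerate}[(1)]
\item $t\notin\mathcal{S}$;
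\item $C(t)x>0$ for some $x$;
\item $C(t)x>0$ for some $x$ with $e\leq x\leq2e$.
\end{enumerate}
For rational polynomials of bounded degree, the construction takes polynomial time.
\end{lemma}

\begin{proof}
Write $p_{il}(t)=\sum_\alpha p_{il\alpha}t^\alpha$, where $t^\alpha$ runs over all monomials up to the largest degree. Consider the homogeneous system in unknowns $w_{i\alpha}$ and $w'_{il}$
$$
w_{i\alpha'}=t_jw_{i\alpha}\ \text{ whenever }t^{\alpha'}=t_jt^\alpha\text{ as monomials},\qquad
w'_{il}=\sum_\alpha p_{il\alpha}w_{i\alpha}.
$$
Its solutions are given by $w_{i\alpha}=t^\alpha w_{i0}$ and $w'_{il}=p_{il}(t)w_{i0}$. For $t\geq0$, it thus has a nonzero nonnegative solution if and only if $t\in\mathcal{S}$. Denote its matrix by $F(t)^T$. By Gordan's theorem, $t\notin\mathcal{S}$ if and only if $F(t)\xi>0$ for some $\xi$, and we may assume that $\|\xi\|\leq1$. Now take $C(t):=(F(t),-F(t))$ and $x:=(e+\xi^+,e+(-\xi)^+)$.
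\end{proof}

We turn $C(t)$ into a matrix $A(t)$ of the form \eqref{eqMat}, for $t\in[0,2]^k$. Fix $\theta\geq1$ and an even integer $K\geq4\theta^4$. Values $\theta>1$ are needed only in Section~\ref{secRel}.

Let $l$ index the rows of $C(t)$, let $i$ index its columns, and let $j=0,\dots,k$. Put $t_0:=1$ and $\kappa:=e$. The switches and the matrix $N$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\toprule
switch & variable & entry of $Na$\\
\midrule
reference & $a_{\rf}$ & $0$\\
source $i$ & $a_i$ & $0$\\
selector $(l,i,j)$ & $a_{lij}$ & $\eta a_i$\\
collector $j$ & $\bar a_j$ & $\eta\sum_{l,i}(C_j)_{li}\,a_{lij}$\\
multiplier & $a_{\ml}$ & $\eta\sum_jt_j\bar a_j$\\
test & $a_{\ts}$ & $\eta a_{\ml}$\\
\bottomrule
\end{tabular}
\end{center}
The number $\eta>0$ is so small that $\|N\|\leq1/(8\theta^3)$ for all $t\in[0,2]^k$.

All switches other than the reference and the test are called \emph{inner}. A state has \emph{type $(l,1)$} if its inner switches that are on are exactly the sources, the selectors with first index $l$, the collectors and the multiplier. \emph{Type $(l,0)$} is the same with all sources off. Define
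$$
\chi(y):=\begin{cases}
\ts&\text{if $y$ has type $(l,1)$ for some $l$},\\
\rf&\text{if $y$ has type $(l,0)$ for some $l$},\\
0&\text{otherwise}.
\end{cases}
$$
Let $\pi(y):=1$ if an even number of inner switches are on, and $\pi(y):=-1$ otherwise.

For each of the six pairs $(\chi,\pi)$, the truth value of $(\chi(y),\pi(y))\neq(\chi,\pi)$ can be computed from the inner bits of $y$ by polynomially many NOR gates. Replace each input bit by the variable of its switch, and each NOR gate with inputs $\xi,\xi'$ by $(\lambda-K\xi-K\xi')^+$. Denote the six resulting gates by $o_{\chi,\pi}$. The output is
\begin{multline}\label{eqOut}
f=1-\lambda+K\sum_{\pi=\pm1}\pi\Big[(\lambda-Ko_{0,\pi})^+\\
+\sum_{\chi\in\{\rf,\ts\}}\Big((a_\chi-Ko_{\chi,\pi})^+-(h_\chi-Ka_\chi-Ko_{\chi,\pi})^+\Big)\Big].
\end{multline}
Here $h_{\rf}=\lambda+\beta_{\rf}$ and $h_{\ts}=\lambda+\beta_{\ts}+\eta a_{\ml}$ are substituted, and their constant terms become nominal biases. This output already has the form \eqref{eqCirc}, and it defines $A(t)$. Each of $t_1,\dots,t_k$ appears in a single entry, in the row of the multiplier.

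A \emph{$\theta$-perturbation} of a matrix is obtained by multiplying each off-diagonal entry by its own factor from $[1/\theta,\theta]$. For a $\theta$-perturbation of $A(t)$, let $w_{lij}$ be the product of its four entries along the path
$$
\text{source }i\to\text{selector }(l,i,j)\to\text{collector }j\to\text{multiplier}\to\text{test}.
$$
For $A(t)$ itself, $w_{lij}=\eta^4t_j(C_j)_{li}$.

\begin{lemma}\label{lmmSound}
If a $\theta$-perturbation of $A(t)$ is not a $Q$-matrix, then there is $x>0$ such that $\sum_{i,j}w_{lij}x_i>0$ for every $l$.
\end{lemma}

\begin{proof}
The perturbed matrix has the form \eqref{eqMat}, with entries of $\kappa$ in $[1/\theta,\theta]$ and with $\|N\|\leq1/(8\theta^2)$. From $u^y=\kappa+ND_yu^y$ we get $\|u^y\|\leq2\theta$ and $\|u^y-\kappa\|\leq1/(4\theta)$. So all entries of $u^y$ lie in $[1/(2\theta),2\theta]$.

We determine the slopes by evaluating the circuit at $(1,D_yu^y)$ with zero biases. Call a number \emph{high} if it is at least $1/(2\theta)$. The positive terms in any gate total at most $2\theta^2$. A high number entering with the perturbed weight $-K$ contributes at most $-K/(2\theta^2)\leq-2\theta^2$, so it makes the gate vanish. By induction, each NOR gate is high if its Boolean value is true, and zero otherwise.

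It follows that exactly one of the ten gates displayed in \eqref{eqOut} is nonzero. Its value is at least $1/(2\theta^2)$, so its contribution to $f$ has absolute value at least $K/(2\theta^3)\geq2$. This dominates the term $-\lambda=-1$, and therefore
\begin{align}\label{eqSigns}
\sgn\sigma_y=\begin{cases}
\pi(y)&\text{if }\chi(y)=0,\\
\pi(y)\,(2y_{\chi(y)}-1)&\text{otherwise}.
\end{cases}
\end{align}

Now let the LCP be unsolvable for some $q$. Consider the states in which both the reference and the test are on. Their sign is $\pi(y)$, so by Lemma~\ref{lmmRays}(2) no inner switch is blocking in them. The function $h^y_{\rf}$ does not depend on $y$. Let $\lambda^*$ be its root.

In such a state of type $(l,1)$, flipping the test changes the sign by \eqref{eqSigns}. Hence the reference is the only blocking switch, and $\lambda_y=\lambda^*$. Thus $h^y_{\ts}(\lambda^*)>0$, and $x_i:=\kappa_i\lambda^*+\beta_i>0$ for every source $i$.

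In such a state of type $(l,0)$, flipping the reference changes the sign. Hence the test is the only blocking switch. Thus $\lambda_y>\lambda^*$, and so $h^y_{\ts}(\lambda^*)<0$.

The two states differ only in the sources. The first value of $h^y_{\ts}(\lambda^*)$ minus the second is therefore $\sum_{i,j}w_{lij}x_i$, and this number is positive. The vector $x$ does not depend on $l$.
\end{proof}

\begin{proposition}\label{propAt}
For $t\in[0,2]^k$, the matrix $A(t)$ is a $Q$-matrix if and only if $t\in\mathcal{S}$.
\end{proposition}

\begin{proof}
``If.'' If $A(t)$ is not a $Q$-matrix, then Lemma~\ref{lmmSound} gives $C(t)x>0$, and so $t\notin\mathcal{S}$.

``Only if.'' Let $t\notin\mathcal{S}$, and take $x$ with $e\leq x\leq2e$ and $C(t)x>0$. Put $\beta_i:=x_i-1$ for the sources, $\beta_{\rf}:=-1$, and let $\beta$ vanish on the other inner switches. Since $C_je=0$, the value $h^y_{\ts}(1)$ is the same for all types $(l,0)$. For type $(l,1)$ it is larger by $\eta^4(C(t)x)_l>0$. So we can choose $\beta_{\ts}$ such that $h^y_{\ts}(1)$ is negative for all types $(l,0)$ and positive for all types $(l,1)$. We use the nominal biases and verify the assumption of Lemma~\ref{lmmRays}(1).

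Due to the reference, $\lambda_y\geq1$ in every state. Let $\lambda\geq\lambda_y$. The inner entries of $\lambda e+\beta$ lie in $[\lambda,2\lambda]$, and inner switches are fed only by inner switches. As $\|N\|\leq1/8$, the inner entries of $h^y(\lambda)$ lie in $[\lambda/2,3\lambda]$. The same estimate at $\lambda=1$ gives $|1+\beta_{\ts}|\leq3/8$. Hence $h_{\rf}$ and $h_{\ts}$ lie in $[0,2\lambda]$.

Since $K\geq4$, every NOR gate equals $\lambda$ or $0$ according to its Boolean value, and \eqref{eqOut} becomes
$$
f_y(\lambda)=\begin{cases}
\pm K\lambda-(\lambda-1)&\text{if }\chi(y)=0,\\
\pm Kh^y_{\chi(y)}(\lambda)-(\lambda-1)&\text{otherwise}.
\end{cases}
$$
In the first case this is nonzero. For type $(l,1)$, we have $h^y_{\ts}(1)>0$ and $u^y_{\ts}\geq1/2$, whence $Kh^y_{\ts}(\lambda)>\lambda-1\geq0$. For type $(l,0)$, we have $h^y_{\ts}(1)<0$, whence $\lambda>1$ and $Kh^y_{\rf}(\lambda)=K(\lambda-1)>\lambda-1>0$. So no $f_y$ has a root on its ray.
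\end{proof}

\begin{theorem}\label{thmNondeg}
For a set $\mathcal{S}\subseteq[0,1]^k$, the following are equivalent:
\begin{enumerate}[(1)]
\item $\mathcal{S}$ is closed and semialgebraic;
\item there is a strongly principally nondegenerate interval matrix with exactly $k$ uncertain entries $t_1,\dots,t_k\in[0,1]$ whose realization is a $Q$-matrix if and only if $t\in\mathcal{S}$.
\end{enumerate}
In (2), all uncertain entries can be placed in one row.
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(2). Use Proposition~\ref{propAt} with $\theta=1$ and $K=4$. We have $A(t)=A^\circ+\eta E(t)$, where $A^\circ$ is a constant integer matrix and $E(t)$ does not depend on $\eta$. The diagonal entries of $A^\circ$ are $\pm1$, and those above the diagonal are $0$ or $\pm4$. So $A^\circ$ is unit lower triangular modulo $2$, and all its principal minors are odd.

Let $n$ be its order, and let $L\geq1$ bound the absolute values of the entries of $A^\circ$ and $E(t)$. A principal minor of $A(t)$ differs from that of $A^\circ$ by at most $\eta\,n!\,(2L)^n$. Choose $\eta$ so that this is less than $1$. Then $A(t)$ is principally nondegenerate. Finally, divide the row of the multiplier by $\eta$. Positive scaling of rows preserves both nondegeneracy and the $Q$-property.

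(2)$\Rightarrow$(1). The set is semialgebraic by the Tarski--Seidenberg theorem. Let $Q$-realizations $A^\nu$ converge to $A$, and fix $q$. Along a subsequence, we can choose solutions $z^\nu$ with a common support $J$. Then $z^\nu_J=-(A^\nu_{J,J})^{-1}q_J$ converges, since $A_{J,J}$ is nonsingular. The limit solves the LCP with the matrix $A$.
\end{proof}

For hardness we use realizability of simple order types. Given signs $s_{abc}\in\{\pm1\}$ for $1\leq a<b<c\leq n$, one asks for points $P_1,\dots,P_n\in\R^2$ with
\begin{align}\label{eqOrder}
s_{abc}\det(P_b-P_a,\,P_c-P_a)>0\quad\text{for all }a<b<c.
\end{align}
This problem is $\exists\R$-complete \cite{Mne1988,Sho1991}; see also \cite{Mat2014}. Collect the coordinates in $t\in\R^k$, $k=2n$, and let $\mathcal{S}$ be the set where \eqref{eqOrder} fails. It has the form \eqref{eqClosed} with quadratic polynomials. If \eqref{eqOrder} has a solution, then by scaling and translation it has one in every cube $[\alpha,\alpha']^k$ with $\alpha<\alpha'$.

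\begin{corollary}\label{corNondeg}
Checking the strong $Q$-property is $\forall\R$-hard for strongly principally nondegenerate interval matrices with one uncertain row.
\end{corollary}

\begin{proof}
Apply the construction of Theorem~\ref{thmNondeg} to the above description of $\mathcal{S}$. It takes polynomial time, and $\eta$ has polynomial bit length. The result is strongly a $Q$-matrix if and only if $[0,1]^k\subseteq\mathcal{S}$, that is, \eqref{eqOrder} is unsolvable.
\end{proof}

\subsection{Interval matrices with a fixed relative accuracy}\label{secRel}

So far, most nonzero entries were exact. Hardness persists when none of them is.

\begin{theorem}\label{thmRel}
For every fixed rational $\delta\in(0,1)$, checking the strong $Q$-property is $\forall\R$-hard for interval matrices with $A^\Delta=\delta|A^c|$.
\end{theorem}

\begin{proof}
Put $\vartheta:=(1+\delta)/(1-\delta)$ and $\theta:=\vartheta^2$. Construct $A(t)$ for the set $\mathcal{S}$ where \eqref{eqOrder} fails. The midpoint $A^c$ is obtained from $A(e)$ by changing three entries for each selector $(l,i,j)$. These are its diagonal entry, the entry joining source $i$ to it, and the entry joining it to collector $j$. If $(C_j)_{li}\geq0$, divide the diagonal entry by $1-\delta$ and the other two by $1+\delta$. Otherwise, interchange the two divisors. Let $\iA:=[A^c-\delta|A^c|,A^c+\delta|A^c|]$.

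The original value of each changed entry is an endpoint of its interval. Hence $A(t)\in\iA$ for all $t\in[1-\delta,1+\delta]^k$. If \eqref{eqOrder} is solvable, then one of these matrices is not a $Q$-matrix by Proposition~\ref{propAt}.

Conversely, let $A\in\iA$ fail to be a $Q$-matrix. Each entry of $A$ is that of $A(e)$ times a factor from $[1/\vartheta,\vartheta]$. Dividing every row by the absolute value of its diagonal entry, we get a $\theta$-perturbation of $A(e)$ that is not a $Q$-matrix. Its path products have the form
$$
w_{lij}=\tau_j\,\phi_{lij}\,(C_j)_{li}.
$$
Here $\phi_{lij}$ is the product of the factors of the two changed off-diagonal entries of the selector, divided by the factor of its diagonal entry. The number $\tau_j>0$ collects the remaining terms, which depend only on $j$.

By the choice of the midpoint, $\phi_{lij}\leq1$ if $(C_j)_{li}\geq0$, and $\phi_{lij}\geq1$ otherwise. In both cases $w_{lij}\leq\tau_j(C_j)_{li}$. The vector $x>0$ of Lemma~\ref{lmmSound} therefore satisfies $\sum_j\tau_jC_jx>0$. Thus $C(t)x>0$ for $t_j:=\tau_j/\tau_0>0$. By Lemma~\ref{lmmPencil}, this $t$ solves \eqref{eqOrder}.
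\end{proof}

These instances are strongly $R_0$-matrices. Indeed, for $q=0$ we have $f_y(\lambda)=\sigma_y\lambda$ on each ray, and $\sigma_y\neq0$ by \eqref{eqSigns}, so only $z=0$ is a solution. Hence the difficulty does not come from unbounded solution sets.

\section{Examples}

\begin{example}
Let $T\subseteq[0,1]^k$ be given by
$$
2t_1^2=1,\quad t_2^2=t_1,\quad\dots,\quad t_k^2=t_{k-1}.
$$
Theorem~\ref{thmUniv} yields a rational interval matrix of size polynomial in $k$ with exactly one realization that is not a $Q$-matrix. One entry of this realization is $-2^{-1/2^k}$, which has algebraic degree $2^k$. All rational realizations, including the vertices and the midpoint, are $Q$-matrices. So no family of rational realizations, finite or infinite, can serve as a test set for the strong $Q$-property.
\end{example}

\begin{example}
Take $k=1$ in Theorem~\ref{thmNondeg}, and let $\mathcal{S}=\{t\in[0,1]:-p(t)^2\geq0\}$ for a rational polynomial $p$. We get a rational, strongly principally nondegenerate interval matrix with a single uncertain entry.

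For $p(t)=\prod_{i=0}^{n}(nt-i)$, the realizations at the grid points $0,\frac1n,\dots,1$ are $Q$-matrices and no others are. For $p(t)=2t^2-1$, the only $Q$-realization is at $t=1/\sqrt2$. With two uncertain entries in one row, the $Q$-realizations can form a circle.
\end{example}

\section{Conclusion}

We determined the sets on which solvability of the LCP for all right-hand sides can fail within an interval matrix, both in general and in the principally nondegenerate case. We also determined the complexity of the strong $Q$- and $Q_0$-properties. Unlike the properties treated in \cite{Hla2019}, they capture arbitrary systems of polynomial inequalities. This justifies working with sufficient conditions such as the strong $R$-property.

For principally nondegenerate matrices and for relative perturbations we proved $\forall\R$-hardness, but not the full equivalence of Theorem~\ref{thmCompl}. Our constructions also keep zero entries exact, so the case $A^\Delta>0$ remains open. Finally, the matrices are large, and it would be useful to know the least order at which testing the vertices becomes insufficient.

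\begin{thebibliography}{99}

\bibitem{AgaCot1979}
M.~Aganagi\'c and R.~W. Cottle.
A note on $Q$-matrices.
\emph{Math. Program.}, 16:374--377, 1979.

\bibitem{BiaGar1984}
S.~Bia{\l}as and J.~Garloff.
Intervals of $P$-matrices and related matrices.
\emph{Linear Algebra Appl.}, 58:33--41, 1984.

\bibitem{BocCos1998}
J.~Bochnak, M.~Coste, and M.-F. Roy.
\emph{Real Algebraic Geometry}.
Springer, Berlin, 1998.

\bibitem{BovCar2026}
L.~Boveroux, M.~Carvalho, A.~Lodi, and Q.~Louveaux.
On the complexity of linear programs with parametric constraint matrices.
arXiv:2610.20422, 2026.

\bibitem{CotPan2009}
R.~W. Cottle, J.-S. Pang, and R.~E. Stone.
\emph{The Linear Complementarity Problem}.
SIAM, Philadelphia, 2009.

\bibitem{DeLMor1999}
J.~A. De~Loera and W.~D. Morris, Jr.
$Q$-matrix recognition via secondary and universal polytopes.
\emph{Math. Program.}, 85:259--276, 1999.

\bibitem{GhoKoz2022}
K.~Ghorbal and C.~Kozaily.
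On covering Euclidean space with $Q$-arrangements of cones.
arXiv:2203.12333, 2022.

\bibitem{GriBer2015}
A.~Griewank, J.-U. Bernt, M.~Radons, and T.~Streubel.
Solving piecewise linear systems in abs-normal form.
\emph{Linear Algebra Appl.}, 471:500--530, 2015.

\bibitem{Hla2019}
M.~Hlad\'{\i}k.
Stability of the linear complementarity problem properties under interval uncertainty.
arXiv:1908.07925, 2019.

\bibitem{HorHla2016}
J.~Hor\'a\v{c}ek, M.~Hlad\'{\i}k, and M.~\v{C}ern\'y.
Interval linear algebra and computational complexity.
arXiv:1602.00349, 2016.

\bibitem{KelWat1979}
L.~M. Kelly and L.~T. Watson.
$Q$-matrices and spherical geometry.
\emph{Linear Algebra Appl.}, 25:175--189, 1979.

\bibitem{Lem1965}
C.~E. Lemke.
Bimatrix equilibrium points and mathematical programming.
\emph{Manage. Sci.}, 11:681--689, 1965.

\bibitem{Mat2014}
J.~Matou\v{s}ek.
Intersection graphs of segments and $\exists\R$.
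arXiv:1406.2636, 2014.

\bibitem{Mne1988}
N.~E. Mn\"ev.
The universality theorems on the classification problem of configuration varieties and convex polytopes varieties.
In \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math. 1346, pages 527--543. Springer, 1988.

\bibitem{NaiSto1998}
D.~Q. Naiman and R.~E. Stone.
A homological characterization of $Q$-matrices.
\emph{Math. Oper. Res.}, 23(2):463--478, 1998.

\bibitem{Ope2026}
OpenAI.
Existential--universal real sentences in the counting hierarchy.
Preprint, \url{github.com/openai/math}, 2026.

\bibitem{PosKur2026}
M.~Poss, J.~Kurtz, M.~Goerigk, and D.~Henke.
The complexity landscape of robust (integer) linear programming.
arXiv:2608.21574, 2026.

\bibitem{PraGow2026}
S.~Pratihar, M.~S. Gowda, and K.~C. Sivakumar.
Linear complementarity properties of some classes of banded matrices.
arXiv:2603.10322, 2026.

\bibitem{Ren1992}
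J.~Renegar.
On the computational complexity and geometry of the first-order theory of the reals, I--III.
\emph{J. Symb. Comput.}, 13:255--352, 1992.

\bibitem{SchCar2024}
M.~Schaefer, J.~Cardinal, and T.~Miltzow.
The existential theory of the reals as a complexity class: A compendium.
arXiv:2407.18006, 2024.

\bibitem{Sho1991}
P.~W. Shor.
Stretchability of pseudolines is NP-hard.
In \emph{Applied Geometry and Discrete Mathematics: The Victor Klee Festschrift}, pages 531--554. AMS, 1991.

\end{thebibliography}

\end{document}
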